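\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Si}{\Sigma^{*-1}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\begin{center}
\textbf{A Short Proof and a Correction of the Prediction Error Expansion\\ in Functional Linear Mixed Models}

\vspace{0.25cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract} Predictions from a functional mixed model depend on estimated variance components, and their mean square error has no closed form. The main theorem of Maiti, Safikhani and Zhong (2018) approximates this error by nine terms, with remainder $o(n^{-1})$ for $n$ curves. We give a short, self-contained derivation from one orthogonal decomposition, a first-order Taylor expansion and Gaussian integration by parts. It shows that the theorem is false without a further hypothesis, because a term caused by smoothing the random effects is missing. Under explicit regularity conditions, we find the necessary and sufficient hypothesis and so prove the expansion in every case where it is true. For arbitrary bounded smoothing parameters we prove a corrected expansion with remainder $O(n^{-3/2})$. Two exact examples illustrate the corrections.

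\medskip
\noindent\textbf{keywords} Best predictor; B-splines; Estimating equations; Functional mixed models; Mean square error; Stein's identity.

\section{Introduction}

Functional mixed models describe a sample of curves by a smooth population effect and smooth subject effects (Guo, 2002, Chen and Wang, 2011). A spline basis turns such a model into a linear mixed model, fitted with roughness penalties. Maiti, Safikhani and Zhong (2018), hereafter MSZ, proposed a bias-corrected predictor in this setting. Their main result, Theorem 3, expands its mean square error (MSE) when the variance components are estimated.

Without penalties the problem is classical. Henderson (1975) gave the MSE of the best linear unbiased predictor (BLUP), and Kackar and Harville (1984) showed that its error is orthogonal to the change caused by estimating the variances. Prasad and Rao (1990), Datta and Lahiri (2000) and Das, Jiang and Rao (2004) built second-order approximations on that identity. MSZ follow the same route. They expand two penalized inverses about their unpenalized versions, isolate a part to be treated as a BLUP error, bound the remaining cross product, and evaluate three mixed moments of linear and quadratic forms.

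The BLUP can be left out of the argument altogether. We compare the predictor with the conditional mean of the target given the data. The error of the conditional mean is independent of the data, so the Kackar--Harville identity and the inverse expansions are not needed. One cross product remains, and a one-line bound disposes of it. Three of the nine terms of MSZ are smaller than the remainder and never have to be derived. The comparison also exposes an omitted term, which can be of constant order.

The individual tools are known. Decomposition about the conditional mean is standard in empirical best prediction (Jiang, Lahiri and Wan, 2002). Rivera (2026) uses it for misspecified Gaussian process regression. He obtains the analogue of the omitted term, and expands the MSE assuming that this term is negligible and that the variance estimator has a suitable linearization. Integration by parts is the identity of Stein (1981), used in small area estimation by Kubokawa (2011) among others. The moments we take from it also appear in Das, Jiang and Rao (2004, Lemma 3.1). Our consistency argument is the usual one for minimum-norm estimators (Pakes and Pollard, 1989), and the bias term in Theorem \ref{thm2} has the form found by Kubokawa, Sugasawa, Tamae and Chaudhuri (2021). We prove everything we need, and use no result of MSZ.

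Section \ref{models} sets out the model and the theorems. Section \ref{numerical} gives two examples and Section \ref{discussion} discusses the scope of the results. The proofs are in the Appendix.

\section{Models and Estimation}\label{models}

Consider curves $Y_i(t)=X_i(t)^T\beta(t)+Z_i(t)^T\nu_i(t)+e_i(t)$, $i=1,\ldots,n$, with $p$ fixed and $q$ random coefficient functions. Curve $i$ is observed at $m_i\geq1$ points. As in MSZ, each coefficient function is represented by $L$ B-splines, so that
\[
Y_i=W_i\theta+U_i\alpha_i+e_i,\qquad \alpha_i\sim N(0,\Omega),\quad e_i\sim N(0,\sigma_e^2I),
\]
with all $\alpha_i$ and $e_i$ independent. Stacking the subjects gives
\[
Y=W\theta+u,\qquad u=U\alpha+e\sim N(0,\Sigma),\qquad \Sigma=U\Omega U^T+\sigma_e^2I,
\]
where $U$ and $\Omega$ now denote block diagonal matrices. The target is the mixed effect $A=l^T\theta+d^T\alpha$, with $d=(d_1^T,\ldots,d_n^T)^T$.

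Both $\Omega$ and $\sigma_e^2$ are functions of a parameter $\tau\in\Theta\subset\mathbb{R}^g$ whose true value is $\sigma$. We write $\partial_k=\partial/\partial\tau_k$, and $\|\cdot\|$ for the Euclidean or spectral norm.

\subsection{Estimation of the effects and variance components}

Let $\Delta_\beta$ and $\Delta_\nu=\mathrm{Diag}(\Delta_{\nu1},\ldots,\Delta_{\nu n})$ be the penalty matrices, smoothing parameters included. They are nonrandom and positive semidefinite, and may vary with $n$. Define the following functions of $\tau$:
\begin{gather*}
\Omega^*=(\Omega^{-1}+\Delta_\nu)^{-1},\qquad \Sigma^*=U\Omega^*U^T+\sigma_e^2I,\qquad H=W^T\Si W+\Delta_\beta,\\
K=H^{-1}W^T\Si,\qquad T=H^{-1}\Delta_\beta,\qquad P=\Si(I-WK),\qquad G_k=P(\partial_k\Sigma^*)P.
\end{gather*}
The matrices $P$ and $G_k$ are symmetric, and $KW=I-T$. The penalized estimators are $\tilde\theta=KY$ and $\tilde\alpha=\Omega^*U^T\Si(Y-W\tilde\theta)$. MSZ estimate $\sigma$ from the equations
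\[
\cQ_k(\tau):=Y^TG_k(\tau)Y-\tr\{G_k(\tau)\Sigma(\tau)\}=0,\qquad k=1,\ldots,g.
\]
A root need not exist for every sample. We let $\hat\sigma$ be any measurable minimizer of $\|\cQ\|$ over $\Theta$, which is a root whenever $\Theta$ contains one. Put
\[
\mu_k(\tau)=\tr[G_k(\tau)\{\Sigma(\sigma)-\Sigma(\tau)\}],\qquad
D_{kj}=\partial_j\mu_k(\sigma)=-\tr\{G_k(\sigma)\partial_j\Sigma(\sigma)\}.
\]

MSZ list no regularity conditions apart from sparsity of $d$. We make the setting precise as follows, for some $c>0$ and all large $n$.
\begin{itemize}
\item[(C1)] The quantities $p,q,L,g,\theta,\sigma$ are fixed. The $m_i$, the norms of $W_i,U_i,\Delta_{\nu i},\Delta_\beta,l,d$, and the number of nonzero $d_i$ are uniformly bounded. The smallest eigenvalue of $W^TW$ is at least $cn$.
\item[(C2)] $\Theta$ is a fixed compact convex set with $\sigma$ in its interior. On an open neighborhood of $\Theta$, $\mathrm{Var}(\alpha_i)$ and $\sigma_e^2$ are fixed smooth functions of $\tau$, respectively positive definite and positive.
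\item[(C3)] $\|\mu(\tau)\|\geq cn\|\tau-\sigma\|$ for all $\tau\in\Theta$.
\end{itemize}
Condition (C3) says that the equations identify $\sigma$. Letting $\tau\to\sigma$ gives $\|D^{-1}\|\leq(cn)^{-1}$. Conversely, $\|D^{-1}\|=O(n^{-1})$ implies (C3) on a small fixed ball about $\sigma$, because the second derivatives of $\mu$ are $O(n)$.

When the only unknown is $\sigma=\sigma_e^2$, (C3) holds on every compact interval in $(0,\infty)$. Indeed, $\mu(\tau)=(\sigma-\tau)\tr\{P(\tau)^2\}$, and $P$ agrees with $\Si$ on the kernel of $K$, so $\tr(P^2)\geq(n-pL)\|\Sigma^*\|^{-2}$.

\subsection{The predictor and its mean square error}

Define three more functions of $\tau$,
\[
s=\Si U\Omega^*d,\qquad r=l-W^Ts,\qquad w=s+K^Tr=PU\Omega^*d+K^Tl.
\]
The bias-corrected predictor of MSZ is
\begin{equation}\label{pred}
\tilde A_c(\tau)=l^T\tilde\theta+d^T\tilde\alpha+r^TT\tilde\theta=s^TY+r^T(I+T)KY,
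\end{equation}
and we study $\MSE=E[\{\tilde A_c(\hat\sigma)-A\}^2]$.

In the rest of this section an omitted argument means $\tau=\sigma$. Let $B$ have columns $B_k=\partial_kw$. Since $\partial_kK=-K(\partial_k\Sigma^*)P$ and $\partial_kP=-G_k$,
\begin{equation}\label{B}
B_k=PU(\partial_k\Omega^*)d-P(\partial_k\Sigma^*)w.
\end{equation}
Let $\lambda_1,\ldots,\lambda_g$ be the columns of $BD^{-1}$, and let $J$ have rows $\theta^T\Delta_\beta K\partial_k\Sigma^*+\theta^TW^TG_k$. Set
\begin{gather*}
v_0=d^T(\Omega-\Omega U^T\Sigma^{-1}U\Omega)d,\qquad K_0=(W^T\Sigma^{-1}W)^{-1}W^T\Sigma^{-1},\qquad \Delta_1=K-K_0,\\
\Sigma_w=\big(2\tr(G_j\Sigma G_k\Sigma)\big)_{jk},\qquad V=D^{-1}\Sigma_wD^{-T}.
\end{gather*}
Theorem 3 of MSZ asserts that $\MSE=\cM_n+o(n^{-1})$, where
\begin{align}
\cM_n={}&r^T(W^T\Sigma^{-1}W)^{-1}r+v_0+r^T\Delta_1\Sigma\Delta_1^Tr+2r^T\Delta_1\Sigma(s+K_0^Tr)-2r^T\Delta_1U\Omega d\nonumber\\
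&+2\tr\{(BD^{-1}J\Sigma)^2\}+\tr^2(\Sigma BD^{-1}J)+\tr(B^T\Sigma BV)\nonumber\\
&+4\sum_{j,k}\lambda_j^T\Sigma(G_j\Sigma G_j+G_k\Sigma G_j)\Sigma\lambda_k.\label{Mn}
\end{align}

This transcription makes three repairs. First, missing inverses and transposes are restored. In particular, the matrix $Q$ through which MSZ define $\Delta_1$ is read as $\Si-\Sigma^{-1}$, as in their proof, and this gives $\Delta_1=K-K_0$. Second, their $D$ is the random Jacobian of $\cQ$. An MSE is nonrandom, so we use its nonrandom leading part. Third, their $B_k$ lacks the first term of (\ref{B}). That term is zero when $\Omega$ is known, and Example 2 shows that it cannot be dropped in general.

A more serious issue concerns the weights. The conditional mean of $d^T\alpha$ given $Y$ is $s_0^Tu$, whereas the penalized fit uses $s$. Here
\[
s_0=\Sigma^{-1}U\Omega d,\qquad\text{and we put}\qquad\delta=s-s_0.
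\]

\begin{theorem}\label{thm1}
Under (C1)--(C3),
\begin{equation}\label{main}
\MSE=\cM_n+\delta^T\Sigma\delta+O(n^{-1}\|\delta\|+n^{-3/2}).
\end{equation}
Consequently, $\MSE=\cM_n+o(n^{-1})$ if and only if $\|\delta\|=o(n^{-1/2})$.
\end{theorem}

The proof is given in the Appendix.

When $\delta$ does not tend to zero, the remainder in (\ref{main}) can be of order $n^{-1}$. One more Taylor term identifies it. With $D$ held fixed, let $\Gamma_k(\tau)=-\sum_j(D^{-1})_{kj}G_j(\tau)$, so that $V_{jk}=2\tr(\Gamma_j\Sigma\Gamma_k\Sigma)$. With all indices running from $1$ to $g$, define
\begin{align*}
\kappa_{kij}&=\tr\{(\partial_i\Gamma_k)\partial_j\Sigma+\tfrac12\Gamma_k\partial_i\partial_j\Sigma\},\\
b_k&=2\sum_j\tr\{(\partial_j\Gamma_k)\Sigma\Gamma_j\Sigma\}-\sum_{i,j}\kappa_{kij}V_{ij},\\
h&=\sum_k(2\Gamma_k\Sigma+b_kI)B_k+\tfrac12\sum_{j,k}V_{jk}\,\partial_j\partial_kw.
\end{align*}

\begin{theorem}\label{thm2}
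Let $a=w-s_0=\delta+K^Tr$. Under (C1)--(C3), with no restriction on $\delta$,
\[
\MSE=v_0+a^T\Sigma a+\tr(B^T\Sigma BV)+2a^T\Sigma h+O(n^{-3/2}).
\]
\end{theorem}

This proof is also in the Appendix.

\subsection{Role of the smoothing parameters}

Let $C_i=\mathrm{Var}(\alpha_i)^{-1}+\sigma_e^{-2}U_i^TU_i$. The $i$th block of $s$ is $\sigma_e^{-2}U_i(C_i+\Delta_{\nu i})^{-1}d_i$, and that of $s_0$ is the same expression without $\Delta_{\nu i}$. Hence
\begin{equation}\label{delta}
\delta_i=-\sigma_e^{-2}U_i(C_i+\Delta_{\nu i})^{-1}\Delta_{\nu i}C_i^{-1}d_i.
\end{equation}
The expansion of MSZ is therefore valid if $d=0$, or if $\|\Delta_{\nu i}\|=o(n^{-1/2})$ for the subjects that enter the target. Any bounded $\Delta_\beta$ is allowed. For fixed penalties and a fixed design and target, it fails unless (\ref{delta}) vanishes for every $i$. Theorem \ref{thm2} then takes its place.

\section{Numerical Findings}\label{numerical}

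Both examples are exact calculations with $p=q=1$, $X_i=Z_i=1$ and $m_i=1$.

\medskip
\noindent\emph{Example 1 (the omitted term).} Take the quadratic B-splines
\[
\varphi(t)=\big((1-t)^2,\,2t(1-t),\,t^2\big)^T.
\]
Let $t_1,t_2,\ldots$ cycle through $1/2,1/4,3/4$, with $W_i=U_i=\varphi(t_i)^T$. Let $\mathrm{Var}(\alpha_i)=I_3$ be known, $\sigma=\sigma_e^2=1$ and $\Theta=[1/2,2]$. With both smoothing parameters equal to one,
\[
\Delta_\beta=\Delta_{\nu i}=\int_0^1\varphi''(t)\varphi''(t)^Tdt=4zz^T,\qquad z=(1,-2,1)^T,
\]
and each block of $\Omega^*$ is $\Omega_1^*=I-4zz^T/25$. The target $\beta(1/2)+\nu_1(1/2)$ has $l=d_1=(1,2,1)^T/4$, and (C1)--(C3) hold.

We have $d_1^Td_1=3/8$ and $d_1^T\Omega_1^*d_1=67/200$. The only nonzero entries of $s_0$ and $s$ are thus $3/11$ and $67/267$, and $v_0=3/11$. By Theorem \ref{thm1},
\[
\cM_n\to\frac3{11},\qquad
\MSE\to\frac3{11}+\frac{11}8\Big(\frac{67}{267}-\frac3{11}\Big)^2=\frac3{11}+\frac{512}{784179}.
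\]
So the uncorrected formula has the wrong limit. Since $\Omega$ is known, the repair to $B$ plays no part here.

\medskip
\noindent\emph{Example 2 (the derivative $B$).} Take a constant basis and no penalties, so that $Y_i=\theta+\alpha_i+e_i$. Let $\sigma_e^2=1$ be known, $\mathrm{Var}(\alpha_i)=\sigma>0$ and $A=\theta+\alpha_1$. Then $\delta=0$ and $P=(I-n^{-1}\mathbf{1}\mathbf{1}^T)/(1+\sigma)$. Condition (C3) holds because $\mu(\tau)=(n-1)(\sigma-\tau)/(1+\tau)^2$. Direct calculation gives
\[
B=\frac{Pd}{1+\sigma},\qquad V=\frac{2(1+\sigma)^2}{n-1},\qquad \tr(B^T\Sigma BV)=\frac{2}{n(1+\sigma)}.
\]
Dropping the first term of (\ref{B}) replaces $B$ by $-\sigma B$. This changes $\cM_n$ at order $n^{-1}$ unless $\sigma=1$.

\section{Discussion}\label{discussion}

The term $\delta^T\Sigma\delta$ is lost in the proof of MSZ when their quantity $I_1$ is treated as a BLUP error. That quantity is formed with $s$, whereas the BLUP requires $s_0$. In their simulations, both $U_i$ and $d_i$ carry a factor $0.1$. In view of (\ref{delta}), this may explain why the omission was not visible there.

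Like the theorem of MSZ, our results concern the finite spline model with nonrandom smoothing parameters. They do not cover a growing basis or data-driven penalties. The restriction of $\hat\sigma$ to a compact set is ours, and serves to define the predictor on every sample. We expand the true MSE, and make no claim that substituting $\hat\sigma$ into the expansion gives a second-order unbiased estimator of it.

\appendix
\section{Appendix}
\subsection{Proofs}

Say that a nonrandom function of $\tau$ \emph{has order} $c_n$ if it and each of its partial derivatives have norm $O(c_n)$, uniformly on compact subsets of the neighborhood in (C2). Orders multiply under products. We have
\[
\Omega^*\preceq\Omega,\qquad \Sigma^*\succeq\sigma_e^2I,\qquad H\succeq W^TW/\|\Sigma^*\|,\qquad \|W\|=O(n^{1/2}).
\]
Also $s$ has boundedly many nonzero blocks, so $W^Ts$ involves boundedly many $W_i$. With $\partial M^{-1}=-M^{-1}(\partial M)M^{-1}$ and $PW=\Si WT$, these facts give the following orders:
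\[
\begin{array}{c|c|c|c}
\mu&\Sigma,\ \Sigma^*,\ \Si,\ P,\ G_k,\ s,\ r,\ w&K,\ PW&H^{-1},\ T,\ \Gamma_k\\\hline
n&1&n^{-1/2}&n^{-1}
\end{array}
\]

For a random quantity, write $X=O_*(c_n)$ if $E\|X\|^\ell=O(c_n^\ell)$ for every positive integer $\ell$. These bounds also multiply, by H\"older's inequality. A random function of $\tau$ is \emph{uniformly} $O_*(c_n)$ if the supremum over $\Theta$ of its norm, and of the norm of each partial derivative, is $O_*(c_n)$. For symmetric $M$, put
\[
\xi(M)=u^TMu-\tr\{M\Sigma(\sigma)\}.
\]

\begin{lemma}\label{lem1}
(a) If a vector $v(\tau)$ and a symmetric matrix $M(\tau)$ have order $c_n$, then $v^Tu$ is uniformly $O_*(c_n)$ and $\xi(M)$ is uniformly $O_*(n^{1/2}c_n)$.

(b) If $M$ and $N$ are nonrandom symmetric matrices of norm $O(n^{-1})$, then
\[
E\{uu^T\xi(M)\}=2\Sigma M\Sigma,\qquad
E\{uu^T\xi(M)\xi(N)\}=2\tr(M\Sigma N\Sigma)\,\Sigma+O(n^{-2}),
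\]
where $\Sigma=\Sigma(\sigma)$ and the remainder is in spectral norm.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem1}:} (a) Fix $\tau$. Then $v^Tu$ is centered normal with variance $O(c_n^2)$. By diagonalization, $\xi(M)$ is a sum of $O(n)$ independent centered $\chi_1^2$ variables with coefficients $O(c_n)$. In its $2\ell$th power, a product has mean zero if some index occurs exactly once, and only $O(n^\ell)$ products remain. This gives the bounds pointwise, for the derivatives as well.

On an interval $I$ we have $\sup_I|f|\leq|I|^{-1}\int_I|f|+\int_I|f'|$. Applying this to each coordinate bounds the supremum over a cube by finitely many integrals of absolute derivatives. Cover $\Theta$ by finitely many closed cubes in its neighborhood and use Minkowski's inequality.

(b) The density $\phi$ of $u$ satisfies $\Sigma(\nabla^2\phi)\Sigma=(uu^T-\Sigma)\phi$. Integrating by parts gives, for any polynomial $f(u)$,
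\[
E(uu^Tf)=E(f)\,\Sigma+\Sigma E(\nabla^2f)\Sigma.
\]
The choice $f=\xi(M)$ gives the first formula. Multiplying it by $N$ and taking the trace shows that $f=\xi(M)\xi(N)$ has mean $2\tr(M\Sigma N\Sigma)$. For this $f$ we have $E(\nabla^2f)=4(M\Sigma N+N\Sigma M)=O(n^{-2})$, which gives the second formula.\hfill$\Box$

\medskip
Let $\epsilon=\hat\sigma-\sigma$ and $x_k=\xi\{\Gamma_k(\sigma)\}$. By Lemma \ref{lem1}(a), $x=O_*(n^{-1/2})$.

\begin{lemma}\label{lem2}
We have $\epsilon=x+O_*(n^{-1})$ and $\cQ(\hat\sigma)=O_*(n^{-1/2})$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem2}:} Substituting $Y=W\theta+u$ gives $\cQ=\mu+S$ as functions of $\tau$, where
\begin{equation}\label{S}
S_k=\xi(G_k)+(PW\theta)^T(\partial_k\Sigma^*)(2Pu+PW\theta).
\end{equation}
By Lemma \ref{lem1}(a), the two terms are uniformly $O_*(n^{1/2})$ and $O_*(n^{-1/2})$. Minimality gives $\|\cQ(\hat\sigma)\|\leq\|\cQ(\sigma)\|=\|S(\sigma)\|$, so by (C3)
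\[
cn\|\epsilon\|\leq\|\mu(\hat\sigma)\|\leq2\sup_\Theta\|S\|.
\]
Thus $\epsilon=O_*(n^{-1/2})$, and the Jacobian of $\cQ$ at $\hat\sigma$ is $D+O_*(n^{1/2})$.

Recall that $\|D^{-1}\|=O(n^{-1})$. By Markov's inequality, $\hat\sigma$ is interior to $\Theta$ and this Jacobian is invertible, except on an event whose probability is $O(n^{-\ell})$ for every $\ell$. Off that event the gradient of $\|\cQ\|^2$ vanishes at $\hat\sigma$, which forces $\cQ(\hat\sigma)=0$. On it we still have $\|\cQ(\hat\sigma)\|\leq\|S(\sigma)\|$. The Cauchy--Schwarz inequality then gives the second claim.

Finally, Taylor's theorem gives $\cQ_k(\hat\sigma)=\xi\{G_k(\sigma)\}+(D\epsilon)_k+O_*(1)$. Multiplying by $D^{-1}$ proves the first claim.\hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm1}:} Substituting $KW=I-T$ in (\ref{pred}) gives, for every $\tau$,
\[
\tilde A_c(\tau)=l^T\theta+w^Tu+r^TT(Ku-T\theta),
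\]
and the last term is uniformly $O_*(n^{-3/2})$. From now on an omitted argument is $\sigma$. With $a=w-s_0=\delta+K^Tr$ and $\zeta=d^T\alpha-s_0^Tu$, we obtain
\begin{equation}\label{rho}
\tilde A_c(\hat\sigma)-A=a^Tu+\rho-\zeta,\qquad \rho=\{w(\hat\sigma)-w\}^Tu+O_*(n^{-3/2}),
\end{equation}
where $\rho$ is a function of $u$. The pair $(u,\zeta)$ is centered normal, with $\mathrm{Cov}(u,\zeta)=U\Omega d-\Sigma s_0=0$ and $\mathrm{Var}(\zeta)=v_0$. So $\zeta$ is independent of $u$, and
\begin{equation}\label{exact}
\MSE=v_0+a^T\Sigma a+E(\rho^2)+2E(a^Tu\,\rho).
\end{equation}

By Taylor's theorem and Lemmas \ref{lem1}(a) and \ref{lem2}, $\rho=\sum_kx_kB_k^Tu+O_*(n^{-1})$, and the sum is $O_*(n^{-1/2})$. Lemma \ref{lem1}(b) therefore gives
\begin{align}
E(\rho^2)&=\sum_{j,k}B_j^TE(uu^Tx_jx_k)B_k+O(n^{-3/2})=\tr(B^T\Sigma BV)+O(n^{-3/2}),\label{square}\\
E(a^Tu\,\rho)&=2\sum_ka^T\Sigma\Gamma_k\Sigma B_k+O(n^{-1}\|a\|)=O(n^{-1}\|\delta\|+n^{-3/2}).\label{cross}
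\end{align}

It remains to compare this with (\ref{Mn}). The matrix $BD^{-1}J\Sigma$ has rank at most $g$ and norm $O(n^{-3/2})$, and $\|\lambda_j\|=O(n^{-1})$. So the sixth, seventh and ninth terms of $\cM_n$ are $O(n^{-2})$. Since $K_0\Sigma K_0^T=(W^T\Sigma^{-1}W)^{-1}$ and $U\Omega d=\Sigma s_0$, the first five terms sum to
\[
v_0+r^TK\Sigma K^Tr+2r^T(K-K_0)\Sigma\delta=v_0+a^T\Sigma a-\delta^T\Sigma\delta-2r^TK_0\Sigma\delta.
\]
Here $K_0\Sigma\delta=(W^T\Sigma^{-1}W)^{-1}W^T\delta=O(n^{-1}\|\delta\|)$, because $\delta$ has boundedly many nonzero blocks. Together with (\ref{exact})--(\ref{cross}), this proves (\ref{main}).

The eigenvalues of $\Sigma$ are bounded above and away from zero. By the arithmetic--geometric mean inequality, the remainder in (\ref{main}) is at most $\frac12\delta^T\Sigma\delta+O(n^{-3/2})$ in absolute value. Hence $\MSE-\cM_n=o(n^{-1})$ exactly when $\|\delta\|^2=o(n^{-1})$.\hfill$\Box$

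\medskip
\noindent\textbf{Proof of Theorem \ref{thm2}:} Only (\ref{cross}) needs refinement. Multiply $\cQ(\hat\sigma)$ by $-D^{-1}$. By (\ref{S}) and Lemma \ref{lem2},
\[
\xi\{\Gamma_k(\hat\sigma)\}-\tr[\Gamma_k(\hat\sigma)\{\Sigma(\hat\sigma)-\Sigma\}]=O_*(n^{-3/2}).
\]
By the definition of $D$, the matrix with entries $\tr(\Gamma_k\partial_j\Sigma)$ is the identity. Taylor's theorem thus gives
\[
x_k+\sum_j\xi(\partial_j\Gamma_k)\epsilon_j-\epsilon_k-\sum_{i,j}\kappa_{kij}\epsilon_i\epsilon_j=O_*(n^{-3/2}).
\]
As $\xi(\partial_j\Gamma_k)=O_*(n^{-1/2})$ and $\kappa_{kij}=O(1)$, Lemma \ref{lem2} lets us replace $\epsilon$ by $x$ in both sums. Hence
\[
\epsilon_k=x_k+y_k+O_*(n^{-3/2}),\qquad y_k=\sum_j\xi(\partial_j\Gamma_k)x_j-\sum_{i,j}\kappa_{kij}x_ix_j.
\]
Expanding (\ref{rho}) to second order now yields
\[
\rho=\sum_k(x_k+y_k)\,u^TB_k+\tfrac12\sum_{j,k}x_jx_k\,u^T\partial_j\partial_kw+O_*(n^{-3/2}).
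\]
By Lemma \ref{lem1}(b),
\[
E(uu^Tx_k)=2\Sigma\Gamma_k\Sigma,\quad E(uu^Ty_k)=b_k\Sigma+O(n^{-2}),\quad E(uu^Tx_jx_k)=V_{jk}\Sigma+O(n^{-2}).
\]
Since $\|a\|=O(1)$, it follows that $E(a^Tu\,\rho)=a^T\Sigma h+O(n^{-3/2})$. Inserting this and (\ref{square}) in (\ref{exact}) proves the theorem.\hfill$\Box$

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Chen, H. and Wang, Y. (2011). A penalized spline approach to functional mixed effects model analysis. \emph{Biometrics} 67, 861--870.
\item Das, K., Jiang, J. and Rao, J. N. K. (2004). Mean squared error of empirical predictor. \emph{Ann. Statist.} 32, 818--840.
\item Datta, G. S. and Lahiri, P. (2000). A unified measure of uncertainty of estimated best linear unbiased predictors in small area estimation problems. \emph{Statist. Sinica} 10, 613--627.
\item Guo, W. (2002). Functional mixed effects models. \emph{Biometrics} 58, 121--128.
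\item Henderson, C. R. (1975). Best linear unbiased estimation and prediction under a selection model. \emph{Biometrics} 31, 423--447.
\item Jiang, J., Lahiri, P. and Wan, S.-M. (2002). A unified jackknife theory for empirical best prediction with M-estimation. \emph{Ann. Statist.} 30, 1782--1810.
\item Kackar, R. N. and Harville, D. A. (1984). Approximations for standard errors of estimators of fixed and random effects in mixed linear models. \emph{J. Amer. Statist. Assoc.} 79, 853--862.
\item Kubokawa, T. (2011). On measuring uncertainty of small area estimators with higher order accuracy. \emph{J. Japan Statist. Soc.} 41, 93--119.
\item Kubokawa, T., Sugasawa, S., Tamae, H. and Chaudhuri, S. (2021). General unbiased estimating equations for variance components in linear mixed models. arXiv:2105.07563.
\item Maiti, T., Safikhani, A. and Zhong, P.-S. (2018). Uncertainty estimation in functional linear models. arXiv:1801.09338.
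\item Pakes, A. and Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. \emph{Econometrica} 57, 1027--1057.
\item Prasad, N. G. N. and Rao, J. N. K. (1990). The estimation of the mean squared error of small-area estimators. \emph{J. Amer. Statist. Assoc.} 85, 163--171.
\item Rivera, R. (2026). Robust prediction variance estimation for Gaussian process regression under covariance smoothness misspecification. arXiv:2606.04322.
\item Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1135--1151.
\end{list}

\end{document}
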